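\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE\bf Dissipative Koopman Models: Exact Limits of Quadratic Storage and Universality of Quartic Storage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when a dissipative nonlinear system can be approximated by Koopman models that are themselves dissipative. The systems are discrete-time, have continuous dynamics, start at rest, and take inputs in a box. The supply rate is quadratic, is concave in the output, and admits a strictly dissipative static gain. The models have dynamics and output affine in the lifted state, with any dimension and any dependence on the input. First, we characterize the systems that can be approximated on finite sets of input sequences by models with quadratic storage, which is what the usual linear matrix inequality certifies. They are exactly those satisfying a frequency inequality in which the frequency is a matrix. This is much stronger than dissipativity. The damped Duffing oscillator, at its mechanical port, has an error floor that no lifting removes. There are also scalar contractions of gain close to one for which the certified gain of every $\eps$-accurate model grows at least as fast as a prescribed power of $1/\eps$. Second, we prove that every dissipative system in our class can be approximated by models with quartic storage, uniformly on finite horizons and, under fading memory, for all time. These models satisfy a convex condition with one additional multiplier. Four is the least degree for which this holds.
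\end{abstract}

\section{Introduction}\label{sec:intro}
Koopman methods replace a nonlinear system by a model that is linear in a lifted state, so that linear matrix inequalities (LMIs) can be used for analysis and design. When the plant is known to be dissipative \cite{willems}, the model should be dissipative too. This is usually enforced with a quadratic storage function on the lifted space, through a Kalman--Yakubovich--Popov (KYP) inequality \cite{hara,xu,ehrhardt} or a port-Hamiltonian parametrization \cite{singh}. Xu, Sivaranjani and Gupta \cite{xu} train an unconstrained neural Koopman model and then perturb it until the KYP inequality holds. They expect the perturbation to be small if the fit is good and the plant is dissipative, and they name bilinear models as a next step.

However, this presupposes that an accurate model satisfying the inequality exists. Linear time-invariant (LTI) liftings are already restrictive without any constraint \cite{heeg,shang}. Liftings whose matrices depend on the input \cite{iacob} are universal approximators of fading memory systems \cite{boyd,grigoryeva}, so the question is whether universality survives the dissipativity constraint. There are warning signs. Ehrhardt and Zinihi \cite{ehrhardt} observe a bias caused by the constraint, and reduce it by adapting the storage matrix. Preciado \cite{preciado} proves an obstruction for Galerkin models in a prescribed metric. Quadratic certificates are also known to be conservative for given bilinear or switched models \cite{hanna,philippe}. These results leave open that a better encoder, a larger dimension or another storage matrix would remove the loss of accuracy. For stability without inputs, lifting can indeed be as powerful as contraction analysis \cite{yi}.

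In this paper we settle the question for input-output behavior from rest, and for models whose dynamics and output are affine in the lifted state. Under the two standing assumptions of Section~\ref{sec:prelim}, we prove the following.
\begin{itemize}
\item Models with quadratic storage approximate a system on finite sets of input sequences if and only if it is \emph{completely dissipative}. This is an input-output condition that mentions no lifting. The approximation is uniform if the supply rate is strictly concave in the output or is the passivity supply rate (Theorem~\ref{thm:kyp}).
\item Ordinary systems fail this condition. At a mechanical port that settles under constant loads, it forces Hooke's law (Theorem~\ref{thm:hooke}). For some scalar analytic contractions, the certified gain must diverge as the model becomes accurate (Theorem~\ref{thm:gain}).
\item Models with quartic storage approximate every dissipative system, on finite horizons in general and for all time under fading memory. They can be found by convex optimization (Proposition~\ref{prop:quartic} and Theorem~\ref{thm:universal}).
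\end{itemize}
Thus, once the model class is rich enough to fit nonlinear systems, the expectation in \cite{xu} fails for quadratic storage and holds for quartic storage.

Several of our tools are borrowed. The separation step in Theorem~\ref{thm:kyp} follows Rantzer's proof of the KYP lemma \cite{rantzer}. For one fixed model, that step is a variant of the noncommutative bounded real lemma \cite{bgm,bgt} and of the lossless S-procedure \cite{megretski}. What is new is the characterization over all liftings of a nonlinear system, which need not have any exact finite-dimensional lifting. Theorem~\ref{thm:gain} uses the classical idea that Fourier matrices are large Schur multipliers \cite{bennett}. Multipliers that vanish on a vector of monomials are standard in sum-of-squares (SOS) methods \cite{chesi}, and we use a theorem of Lasserre and Netzer \cite{lasserre}. The works closest to Theorem~\ref{thm:universal} are the kernel methods of Ye and Tang \cite{ye}, who estimate storage functions of the plant, and of Shali and van Waarde \cite{shali}, who fit nonnegative input-output operators. Our aim differs: we approximate the plant by a finite-dimensional model that is dissipative on its whole lifted space.

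Section~\ref{sec:prelim} defines the systems and models. Section~\ref{sec:main} states the results, and Section~\ref{sec:case} applies them to the Duffing oscillator. Proofs are collected in the Appendix.

\textbf{Notation:} A prime denotes transposition, and inequalities between symmetric matrices are in the semidefinite order. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|z\|_P^2=z'Pz$, and $[z;u]$ for a stacked vector. A \emph{word} $\alpha=u_1\cdots u_k$ is a finite sequence of inputs, of length $|\alpha|=k$. Its last $j$ letters form $\alpha^{[j]}$, with $\alpha^{[j]}=\alpha$ if $j\ge|\alpha|$.

\section{Preliminaries}\label{sec:prelim}
The plant is
\begin{equation}\label{eq:plant}
\Sigma_{nl}:\quad
\begin{aligned}
x(k+1)&=f(x(k),u(k)),\\
y(k)&=g(x(k),u(k)),
\end{aligned}
\end{equation}
with $x(k)\in\R^{n_x}$, $y(k)\in\R^p$ and $u(k)\in\U=[-\bar u,\bar u]^m$, $\bar u>0$.

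\begin{assumption}\label{as:plant}
The maps $f$ and $g$ are continuous and vanish at $(0,0)$.
\end{assumption}

Let $F(u_1\cdots u_k)$ be the output $y(k)$ produced from $x(1)=0$, and let $F$ be zero on the empty word. Then $F(0\alpha)=F(\alpha)$. The plant has \emph{fading memory} if $\sup_\alpha\|F(\alpha)-F(\alpha^{[j]})\|\to0$ as $j\to\infty$. A horizon $T$ is \emph{admissible} if it is finite, or if $T=\infty$ and the plant has fading memory. The supply rate is
\[
w(y,u)=y'Qy+2y'Su+u'Ru .
\]

\begin{assumption}\label{as:supply}
We have $Q\le0$, and there are a matrix $K$ and $\kappa>0$ with $w(Ku,u)\ge\kappa\|u\|^2$ for all $u$.
\end{assumption}

Both assumptions hold throughout. The second covers gain bounds, passivity ($w=y'u$) and sectors of positive width. We call $\Sigma_{nl}$ \emph{dissipative} if
\begin{equation}\label{eq:diss}
\textstyle\sum_{j=1}^k w(F(u_1\cdots u_j),u_j)\ge0
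\end{equation}
for every word. This holds whenever $\Sigma_{nl}$ has a nonnegative storage function that vanishes at the origin.

A \emph{Koopman model} is a system
\begin{equation}\label{eq:model}
\Sigma_l:\quad z^+=A(u)z+b(u),\quad \tilde y=C(u)z+d(u),
\end{equation}
where $z\in\R^N$, the dimension $N$ is arbitrary, and $A,b,C,d$ are arbitrary functions of $u$. This includes the LTI models of \cite{hara,xu} and bilinear and input-scheduled models. The encoder affects the response from rest only through the initial state $z(1)$, which we translate to $0$ unless stated otherwise. Let $\tilde F$ be the input-output map of $\Sigma_l$. The model is \emph{$(\eps,T)$-accurate} if $\|\tilde F(\alpha)-F(\alpha)\|\le\eps$ whenever $|\alpha|\le T$.

\begin{definition}[Dissipative model]
The model is \emph{dissipative with storage $V$} if $V\ge0$, $V(0)=0$, and $V(z^+)-V(z)\le w(\tilde y,u)$ for all $z\in\R^N$ and $u\in\U$. It is \emph{KYP-certified} if this holds with $V(z)=z'Pz$ for some $P\ge0$.
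\end{definition}

Replacing $z$ by $z/t$ and multiplying by $t^2$ shows that KYP certification is equivalent to
\begin{equation}\label{eq:kyp}
\|A(u)z+tb(u)\|_P^2-\|z\|_P^2\le w\big(C(u)z+td(u),tu\big)
\end{equation}
for all $z\in\R^N$, $t\in\R$ and $u\in\U$. For LTI models this is the usual KYP inequality.

\section{Approximation by Dissipative Koopman Models}\label{sec:main}
\subsection{What Quadratic Storage Can Approximate}
The effect of the oldest input in a word is
\[
h(u_1\cdots u_k)=F(u_1\cdots u_k)-F(u_2\cdots u_k).
\]
In particular, $h(0\alpha)=0$.

\begin{definition}[Complete dissipativity]
A \emph{test} consists of inputs $u_1,\dots,u_r\in\U$, weights $t_1,\dots,t_r\in\R$, and a strictly lower triangular $Z\in\R^{r\times r}$ with $\|Z\|\le1$. The output at node $i$ is
\begin{equation}\label{eq:Y}
Y_i=\sum Z_{j_kj_{k-1}}\cdots Z_{j_2j_1}\,t_{j_1}\,h(u_{j_1}\cdots u_{j_k}),
\end{equation}
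summed over all $k\ge1$ and all index sequences $j_1,\dots,j_k$ with $j_k=i$. The system is \emph{completely dissipative} if every test satisfies
\begin{equation}\label{eq:cd}
\textstyle\sum_{i=1}^r w(Y_i,t_iu_i)\ge0 .
\end{equation}
\end{definition}

If $Z$ is the shift matrix and all weights equal $1$, then $Y_i=F(u_1\cdots u_i)$ and \eqref{eq:cd} is \eqref{eq:diss}. If the plant is linear, \eqref{eq:Y} applies its transfer function to $(t_iu_i)_i$, with the delay variable replaced by $Z$. In this sense $Z$ is a matrix frequency.

\begin{theorem}\label{thm:kyp}
The following are equivalent.
\begin{itemize}
\item[(i)] $\Sigma_{nl}$ is completely dissipative.
\item[(ii)] For every finite set $\mathcal A\subset\U$, every $\eps>0$ and every admissible $T$, some Koopman model is KYP-certified and $(\eps,T)$-accurate when inputs are restricted to $\mathcal A$.
\end{itemize}
If $Q<0$ or $w=y'u$, they are also equivalent to:
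\begin{itemize}
\item[(iii)] For every $\eps>0$ and every admissible $T$, some Koopman model with continuous coefficients is KYP-certified and $(\eps,T)$-accurate on all of $\U$.
\end{itemize}
\end{theorem}

The reason for the condition is as follows. Run $r$ copies of a model, and mix their states by a contraction $Z$ between steps. A quadratic storage, summed over the copies, cannot increase under this mixing. The outputs of the mixed experiment are linear combinations of ordinary outputs, so an accurate model passes the resulting inequality on to the plant. One failed test therefore gives an error floor that holds for all encoders and dimensions.

\subsection{Two Obstructions}
The first obstruction concerns a force $u$ acting on a displacement $q$, or a voltage acting on a charge.

\begin{theorem}\label{thm:hooke}
Let $w=y'u$ and $y(k)=q(x(k+1))-q(x(k))$, with $q(0)=0$. Suppose that, under each constant input $u\in\U$, $q(x(k))$ converges to the same limit $q_*(u)$ from every state reachable from rest. Suppose also that Hooke's law fails:
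\begin{equation}\label{eq:hooke}
v'q_*(\lambda v)\ne\lambda\,v'q_*(v)\quad\text{for some }v\in\U,\ \lambda\in(0,1).
\end{equation}
Then $\Sigma_{nl}$ is not completely dissipative. Moreover, for every $V_0\ge0$ there are $\eps>0$ and $T<\infty$ such that no model of either of the following kinds is $(\eps,T)$-accurate:
\begin{itemize}
\item[(a)] models with $z(1)=0$ that satisfy \eqref{eq:kyp} along each input sequence with matrices $P_{k+1},P_k\ge0$ in the first and second terms, where the $P_k$ may depend on the whole sequence;
\item[(b)] KYP-certified models started at any $z(1)$ with $\|z(1)\|_P^2\le V_0$.
\end{itemize}
\end{theorem}

Part (a) shows that parameter-dependent storage matrices do not help. Part (b) covers encoders that do not send the origin to the origin, as in \cite{xu}. The second obstruction shows that relaxing the supply rate by a fixed amount does not help in general.

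\begin{theorem}\label{thm:gain}
Let $0<\lambda<1$, $\beta>0$ and $\U=[-1,1]$. Let $n$ be an odd integer with $\sqrt n\ge(4/\lambda)^{\beta+1}$, put $\omega=2\pi n$, and consider the scalar system
\begin{equation}\label{eq:example}
x^+=y=u+\frac{\lambda}{\omega}\sin(\omega x)\cos(\omega xu).
\end{equation}
It contracts at rate $\lambda$ and has $\ell_2$ gain at most $1/(1-\lambda)$. Nevertheless, there is $c>0$ with the following property for all small $\eps>0$. If a Koopman model is $(\eps,T)$-accurate with $T\ge\log_2(1/\eps)$ and is KYP-certified for $w=\gamma^2u^2-y^2$, then
\[
\gamma\ge c\,\eps^{-\beta}.
\]
\end{theorem}

\begin{remark}
Failure is typical. Consider scalar input-output maps on $\U=[-1,1]$ with gain at most $\gamma$, and let $F_*$ be the map of \eqref{eq:example}, scaled to belong to this class. Suppose $F$ is completely dissipative. Since \eqref{eq:Y} is linear in the map, $(1-\theta)F+\theta F_*$ is not completely dissipative for any $\theta\in(0,1]$; otherwise $F_*$ would be so for some larger gain. Failing a test is an open condition. Hence the maps that fail are open and dense in this class for pointwise convergence.
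\end{remark}

\subsection{Quartic Storage and Practical Considerations}
We now remove both obstructions. Let $s=(s_1,\dots,s_L)\in\R^{mL}$ hold the last $L$ inputs, most recent first, with update $\sigma(s,u)=(u,s_1,\dots,s_{L-1})$. Let $\phi(s)$ list the monomials in $s$ of degrees $1,\dots,\ell$. There are polynomial matrices $A,B$, depending only on $m,L,\ell$, such that
\[
\phi(\sigma(s,u))=A(u)\phi(s)+B(u)u .
\]
We use the model \eqref{eq:model} with $b(u)=B(u)u$ and $d(u)=D(u)u$. The unknowns are polynomial matrices $C(u)$, $D(u)$ and $\Lambda(u)=\Lambda(u)'$, a matrix $P>0$, and numbers $\rho,\nu>0$. We require
\begin{subequations}\label{eq:lmi}
\begin{align}
&\|A(u)z+B(u)v\|_P^2-\|z\|_P^2+\rho\|z\|^2+\nu\|v\|^2\notag\\
&\quad\le w\big(C(u)z+D(u)v,v\big)+[z;v]'\Lambda(u)[z;v],\label{eq:lmia}\\
&[\phi(s);u]'\Lambda(u)[\phi(s);u]=0,\label{eq:lmib}
\end{align}
\end{subequations}
for all $z,v,s$ and all $u\in\U$. With $\Lambda=0$, this is the strict KYP inequality used in \cite{xu}, imposed at each $u$. The multiplier $\Lambda$ accounts for the algebraic relations among the observables.

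\begin{proposition}\label{prop:quartic}
If \eqref{eq:lmi} holds, there is a vector $\chi(z)$ of polynomials of degree at most two, with $\chi(0)=0$, such that $V(z)=z'Pz+\|\chi(z)\|^2$ satisfies
\[
V(z^+)-V(z)\le w(\tilde y,u)-\tfrac\rho2\|z\|^2-\tfrac\nu2\|u\|^2
\]
for all $z\in\R^N$ and $u\in\U$.
\end{proposition}

\begin{theorem}\label{thm:universal}
Let $\Sigma_{nl}$ be dissipative. For every $\eps>0$ and every admissible $T$, there are $L,\ell$ and a solution of \eqref{eq:lmi} whose model is $(\eps,T)$-accurate.
\end{theorem}

Conversely, a limit of dissipative models satisfies \eqref{eq:diss}. So a plant is dissipative exactly when it is a limit of dissipative Koopman models with storage of degree at most four. The degree cannot be lowered. A nonnegative polynomial of degree at most three that vanishes at $0$ is a quadratic form, and Theorems~\ref{thm:hooke} and~\ref{thm:gain} then apply.

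\begin{remark}
Condition \eqref{eq:lmi} is jointly convex in its unknowns. A Schur complement in the $Q$ term makes it affine, and halving $\rho$ and $\nu$ makes it strict. It then has a matrix SOS certificate on $\U$ \cite{scherer}, which for fixed degrees is a semidefinite constraint. This gives a second stage for the scheme of \cite{xu}. Suppose a first-stage model of a dissipative plant has error at most $\eps_1$ on a finite set of words. Minimize the largest deviation from its outputs on that set, subject to \eqref{eq:lmi}. For suitable degrees and memory, Theorem~\ref{thm:universal} and the triangle inequality bound the final error on that set by $2\eps_1+\eps$. We claim no useful bound on the dimension required.
\end{remark}

\section{Case Study}\label{sec:case}
Consider the Duffing oscillator
\[
\dot x_1=x_2,\qquad \dot x_2=-x_2-x_1-x_1^3+u,
\]
with $u$ held constant over periods of length $\Delta t$. Let $y(k)$ be the increment of $x_1$ over the $k$th period. These are the dynamics of \cite{xu}, but we use the mechanical port in place of the output chosen there. Over one period, the energy $\frac12x_2^2+\frac12x_1^2+\frac14x_1^4$ changes by
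\[
\textstyle uy-\int x_2^2\le uy-y^2/\Delta t .
\]
The sampled system is therefore output strictly passive.

By LaSalle's principle, a constant force $u$ drives $x_1$ to the solution $q_*(u)$ of $q+q^3=u$. The ratio $q_*(u)/u$ is strictly decreasing for $u>0$, so \eqref{eq:hooke} holds for every $\bar u>0$. Hence KYP-certified passive models have a positive error floor, however small the input amplitude and the sampling period. The same is true for every stronger supply rate, such as $(Q,S,R)=(-0.01,0.5,0)$.

The failed test can be written down. For $\bar u\ge2$ we have $q_*(5/8)=1/2$ and $q_*(2)=1$. Take $Z$ to be the shift, and alternate long stages with $(u,t)=(5/8,5)$ and $(u,t)=(2,2)$. As shown in the proof of Theorem~\ref{thm:hooke}, the supply per cycle approaches
\[
\big(5\cdot\tfrac58-2\cdot2\big)\big(5\cdot\tfrac12-2\cdot1\big)=-\tfrac7{16}.
\]
In effect, the KYP inequality demands passivity of a spring whose stiffness can be switched from outside, and such a spring can be pumped for energy. In contrast, Theorem~\ref{thm:universal} gives strictly passive models with quartic storage and arbitrarily small error on any finite horizon.

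\section{Conclusions}
Under Assumptions~\ref{as:plant} and~\ref{as:supply}, Koopman models with quadratic storage approximate exactly the completely dissipative systems, and those with quartic storage approximate exactly the dissipative ones. The gap contains the Duffing oscillator and scalar contractions, and no choice of encoder closes it. Our results concern responses from rest and outputs affine in the lifted state. Nonlinear output decoders, other initial conditions and dimension bounds for the quartic construction remain to be studied.

\appendix
Two of the proofs use the averaged map
\[
\textstyle F^L(\alpha)=\frac1L\sum_{j=1}^LF(\alpha^{[j]}).
\]
For admissible $T$, $F$ is bounded on words of length at most $T$, and $\sup_{|\alpha|\le T}\|F(\alpha)-F(\alpha^{[j]})\|\to0$. Hence
\begin{equation}\label{eq:fejer}
\sup_{|\alpha|\le T}\|F^L(\alpha)-F(\alpha)\|\to0\quad\text{as }L\to\infty.
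\end{equation}
Since $F(\alpha)=\sum_{j\le|\alpha|}h(\alpha^{[j]})$, the function $h$ associated with $F^L$ is
\[
h^L(\alpha)=\max\{0,\,1-(|\alpha|-1)/L\}\,h(\alpha).
\]

\medskip\noindent\textit{Proof of Theorem~\ref{thm:kyp}.}

\emph{Step 1: necessity.} The function $h$ associated with a model is $\tilde h(u)=d(u)$ and, for $k\ge2$,
\[
\tilde h(u_1\cdots u_k)=C(u_k)A(u_{k-1})\cdots A(u_2)b(u_1).
\]
Given a test, define recursively $\xi_i=\sum_jZ_{ij}\zeta_j$ and
\begin{equation}\label{eq:node}
\zeta_i=A(u_i)\xi_i+t_ib(u_i),\quad \tilde Y_i=C(u_i)\xi_i+t_id(u_i).
\end{equation}
Repeated substitution shows that $\tilde Y_i$ is \eqref{eq:Y} with $\tilde h$ in place of $h$. If the model is KYP-certified, then \eqref{eq:kyp} and $\|Z\|\le1$ give
\[
\textstyle\sum_iw(\tilde Y_i,t_iu_i)\ge\sum_i\|\zeta_i\|_P^2-\sum_i\|\xi_i\|_P^2\ge0 .
\]
The left side of \eqref{eq:cd} is a continuous function of finitely many values of $F$. So each of (ii) and (iii) implies (i).

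\emph{Step 2: if $F$ is completely dissipative, so is $F^L$.} Fix a test, and let $Y_i^{(k)}$ be the part of \eqref{eq:Y} that comes from sequences of length $k$. Replace node $i$ by two nodes, both with input $u_i$, and with weights $t_i$ and $0$. Replace $Z$ by its Kronecker product with the planar rotation through $\theta$. This is again a test. Its two outputs at $i$ are
\[
\textstyle\sum_k\cos((k-1)\theta)Y_i^{(k)},\qquad\sum_k\sin((k-1)\theta)Y_i^{(k)}.
\]
Nodes of weight zero have nonpositive supply because $Q\le0$. Therefore
\[
\textstyle\sum_iw\big(\sum_k\cos((k-1)\theta)Y_i^{(k)},\,t_iu_i\big)\ge0 .
\]
The Fej\'er kernel is a probability density in $\theta$ under which $\cos(j\theta)$ has mean $\max\{0,1-j/L\}$. Averaging against it, and using concavity of $w$ in $y$, gives \eqref{eq:cd} for $h^L$.

\emph{Step 3: an exact certified model of $F^L$ on $\mathcal A$.} Assume (i), and enlarge $\mathcal A$ if necessary so that it has a nonzero letter. Take basis vectors $e_\alpha$ indexed by the words over $\mathcal A$ of length $1,\dots,L$ whose first letter is nonzero. Put $e_\alpha=0$ for all other words. On this basis define
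\begin{align*}
A(a)e_\alpha&=e_{\alpha a},& b(a)&=e_a,\\
C(a)e_\alpha&=h^L(\alpha a),& d(a)&=h^L(a).
\end{align*}
Then $\tilde h=h^L$, so the model realizes $F^L$. Every product of $L$ matrices $A(a)$ vanishes. The state reached by $\alpha$ is $\sum_{j\le|\alpha|}e_{\alpha^{[j]}}$, so the reachable states span the state space, by induction on length.

For any finite family of triples $(\xi_i,t_i,u_i)$ with $u_i\in\mathcal A$, define $\zeta_i$ and $\tilde Y_i$ by \eqref{eq:node}, and put
\[
\textstyle X=\sum_i(\zeta_i\zeta_i'-\xi_i\xi_i'),\qquad J=\sum_iw(\tilde Y_i,t_iu_i).
\]
The pairs $(X,J)$ form a convex cone $\mathcal C$, since families can be scaled and joined. The trajectory from $0$ to a reachable state $z$ gives $X=zz'$. Hence $\mathcal C$ contains a pair with $X>0$.

We claim that $X\ge0$ implies $J\ge0$. If $X\ge0$, the map $(e'\zeta_i)_i\mapsto(e'\xi_i)_i$, $e\in\R^N$, is a well-defined linear contraction on a subspace. Extending it by zero on the orthogonal complement gives a matrix $Z$ with $\|Z\|\le1$ and $\xi_i=\sum_jZ_{ij}\zeta_j$. This $Z$ need not be triangular. Still, repeated substitution terminates because long products of the $A(a)$ vanish, and $\tilde Y_i$ is given by \eqref{eq:Y} with $h^L$. Now form a test from $n\ge L$ layers, each a copy of the nodes $(u_i,t_i)$. Its matrix has $Z$ in every block of the first subdiagonal and zeros elsewhere. For $F^L$, the outputs in layers $L,\dots,n$ equal $\tilde Y_i$, and the earlier outputs do not depend on $n$. By Step~2, $(n-L+1)J$ is bounded below as $n\to\infty$. This proves the claim.

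Thus $\mathcal C$ is disjoint from the open convex cone $\{X>0,\ J<0\}$. Separation gives $(P,\mu)\ne0$ such that $\mu J-\operatorname{tr}(PX)$ is nonnegative on $\mathcal C$ and nonpositive on the open cone. The latter forces $P\ge0$ and $\mu\ge0$. If $\mu=0$, the pair in $\mathcal C$ with $X>0$ would force $P=0$. So we may take $\mu=1$, and families with one member give \eqref{eq:kyp}. Together with \eqref{eq:fejer}, this proves (ii).

\emph{Step 4: interpolation between letters.} Fix $L$ and $0<\delta<\min\{\frac12,\bar u\}$. We shall assign to each $u\in\U$ a random triple $(a,t,M)$, with $a$ in a fixed finite set $\mathcal A\subset\U$, such that $\|a-u\|\le2\delta$ and
\begin{equation}\label{eq:round}
w(My,u)\ge c\,w(y,ta)\quad\text{for all }y,
\end{equation}
where $c>0$ is constant. We define the triple on the members of an open cover of $\U$. We then pass to a finite subcover and select a member at random, using a subordinate continuous partition of unity.

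Suppose $Q<0$. Changing the output to $y+Q^{-1}Su$, in the plant and in the models, reduces to $S=0$. Assumption~\ref{as:supply} then gives $R>0$. Take $t=1$, $M=(1-\delta)I$ and $c=(1-\delta)^2$. Use $a=0$ on $\{\|u\|<\delta\}$, and use each $a\ne0$ on $\{\|u-a\|<\delta,\ c\,a'Ra<u'Ru\}$.

Suppose $w=y'u$. Take $c=1$, so that $M'u=ta$ suffices for \eqref{eq:round}. Use each $a$ with $\|a\|\ge\delta$ on $\{\|u-a\|<\delta^2\}$, with $t=1$ and $M=I+u(a-u)'/\|u\|^2$. There $\|M-I\|\le2\delta$. On $\{\|u\|<\delta\}$, choose one of the $m$ coordinate vectors $e$ uniformly, and take $a=\delta e$, $t=m\,e'u/\delta$ and $M=m\,ee'$.

With the model of Step~3 for $\mathcal A$, define
\[
z^+=\E[A(a)z+tb(a)],\quad \tilde y=\E[M(C(a)z+td(a))].
\]
This model has continuous coefficients. By \eqref{eq:kyp}, \eqref{eq:round} and Jensen's inequality, it is KYP-certified with $cP$. Its response to $u_1\cdots u_k$ is
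\[
\textstyle\E\big[M_k\sum_{j\le k}t_jh^L(a_j\cdots a_k)\big],
\]
where the triples are independent and at most $L$ terms are nonzero. As $\delta\to0$,
\[
t_jh^L(a_j\cdots a_k)-h^L(u_j\cdots u_k)\to0
\]
uniformly. If $t_j=1$, this is uniform continuity. Otherwise $|t_j|\le m$ and $\|a_j\|,\|u_j\|\le\delta$, and both terms tend to zero because $h^L(0\alpha)=0$. Also, $M_k$ is bounded and $\E M_k\to I$ uniformly. So the response converges to $F^L$ uniformly over all words, and \eqref{eq:fejer} gives (iii). \hfill$\blacksquare$

\medskip\noindent\textit{Proof of Theorem~\ref{thm:hooke}.}

\emph{(a)} Put $u=\lambda v$. By \eqref{eq:hooke}, the expression
\[
(u-\tau v)'(q_*(u)-\tau q_*(v))=(\lambda-\tau)\big(v'q_*(u)-\tau v'q_*(v)\big)
\]
changes sign at $\tau=\lambda$. Fix $\tau$ at which it equals $-c_0<0$. Consider a test in which $Z$ is the shift and the nodes form $2n+1$ consecutive stages. In stage $i$, the input and weight are $(u^i,t^i)=(u,1)$ for odd $i$ and $(v,\tau)$ for even $i$. Let stage $i$ begin at node $k_i$, and put $(u^0,t^0)=(0,0)$. Summation by parts in \eqref{eq:Y} gives
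\[
\textstyle Y_k=\sum_{i:\,k_i\le k}(t^i-t^{i-1})F(u_{k_i}\cdots u_k).
\]
So $Y_1+\dots+Y_k$ is the same combination of the displacements of copies of the plant started from rest at the times $k_i$. Choose the stage lengths one after another. At the end of stage $i$, this sum can then be made arbitrarily close to $t^iq_*(u^i)$. The total supply is thus arbitrarily close to
\[
\sum_{i=1}^{2n+1}t^i(u^i)'\big(t^iq_*(u^i)-t^{i-1}q_*(u^{i-1})\big)=u'q_*(u)-nc_0 .
\]
For large $n$ the plant fails this test, and so does every sufficiently accurate model. But for the shift we have $\xi_1=0$ and $\xi_{k+1}=\zeta_k$ in \eqref{eq:node}. The inequalities in (a) therefore telescope, and every model of kind (a) passes the test.

\emph{(b)} Suppose that for every $n$ some model of kind (b) is $(1/n,n)$-accurate. Let $P_n$ be its storage matrix and $z_n(\alpha)$ its state after $\alpha$. Consider only words, including the empty word, in the letters $av$ with $a\in\{0,\lambda,1\}$. For fixed $\alpha$, $\|z_n(\alpha)\|_{P_n}^2$ is at most $V_0$ plus the supply along $\alpha$, so it is bounded in $n$. Along a diagonal subsequence, all the numbers $z_n(\alpha)'P_nz_n(\tilde\alpha)$ converge. The limit is a positive semidefinite kernel, so it equals $\langle\hat z(\alpha),\hat z(\tilde\alpha)\rangle$ for some vectors in a Hilbert space.

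Let $c$ range over finitely supported real functions on words with $\sum_\alpha c_\alpha=1$. With $x(\alpha)$ the plant state after $\alpha$, put
\[
\textstyle\hat z(c)=\sum c_\alpha\hat z(\alpha),\qquad \xi(c)=\sum c_\alpha v'q(x(\alpha)).
\]
Let $\mathcal T_a$ append the letter $av$ to every word. Apply \eqref{eq:kyp} with $t=1$ at $\sum c_\alpha z_n(\alpha)$ and pass to the limit:
\begin{equation}\label{eq:mono}
\|\hat z(\mathcal T_ac)\|^2-a\,\xi(\mathcal T_ac)\le\|\hat z(c)\|^2-a\,\xi(c).
\end{equation}
By \eqref{eq:hooke}, the affine function $\xi$ is not constant. Define
\[
\Psi(r)=\inf\{\|\hat z(c)\|^2:\xi(c)=r\},\qquad r\in\R .
\]
The level sets of $\xi$ are parallel affine spaces. Hence $\Psi(r)$ is the squared distance from a point depending affinely on $r$ to a fixed linear subspace. It is therefore a polynomial of degree at most two.

Now iterate \eqref{eq:mono}. Since $\xi(\mathcal T_a^kc)\to r_a:=v'q_*(av)$, we obtain
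\[
\Psi(r_a)-ar_a\le\|\hat z(c)\|^2-a\,\xi(c)\quad\text{for every }c.
\]
So $r_a$ minimizes $\Psi(r)-ar$, and $\frac{d\Psi}{dr}(r_a)=a$ for $a=0,\lambda,1$. This derivative is affine and $r_0=0$. It follows that $r_\lambda=\lambda r_1$, contradicting \eqref{eq:hooke}. \hfill$\blacksquare$

\medskip\noindent\textit{Proof of Theorem~\ref{thm:gain}.}
Let $f$ be the right side of \eqref{eq:example}. Then
\[
\partial_xf=\lambda\big[\cos(\omega x)\cos(\omega xu)-u\sin(\omega x)\sin(\omega xu)\big],
\]
so $|\partial_xf|\le\lambda$ by Cauchy--Schwarz. The gain bound follows from $|f|\le|u|+\lambda|x|$.

For $0\le i,j<n$, put $a_j=j/n$ and $c_{ij}=\cos(2\pi ij/n)$. Then $f(a_i,a_j)=a_j$ and $\partial_xf(a_i,a_j)=\lambda c_{ij}$. No $c_{ij}$ vanishes, because $n$ is odd. Choose $\eta\in(0,1]$ such that $\partial_xf(a_i+e,a_j)/(\lambda c_{ij})\ge\frac12$ for all $i,j$ and $|e|\le\eta$. Compare the trajectories driven by $\eta a_{j_1}\cdots a_{j_k}$ and $0a_{j_1}\cdots a_{j_k}$. The second stays on the grid. Their difference is $\eta$ after one step and never grows in magnitude. With $j_0=0$, the mean value theorem gives
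\[
h(\eta a_{j_1}\cdots a_{j_k})=\eta\prod_{l=1}^k\lambda\,\theta_l\,c_{j_{l-1}j_l},\qquad\theta_l\ge\tfrac12 .
\]

Build a test from a root with input $\eta$ and weight $1/\eta$, followed by $k$ layers. Each layer has inputs $a_0,\dots,a_{n-1}$ and zero weights. Join consecutive layers by the matrix $n^{-1/2}(c_{ij})$, and join the root to the first layer by its column of index $0$. This matrix is the real part of the unitary Fourier matrix, so $\|Z\|\le1$. We have $c_{0j}=1$ and $\sum_ic_{ij}^2\ge n/2$. Hence each output in the last layer satisfies
\[
Y_j\ge\Big(\frac{\lambda}{2\sqrt n}\Big)^k\Big(\frac n2\Big)^{k-1}=\frac2n\Big(\frac{\lambda\sqrt n}4\Big)^k .
\]
This output is a sum of $n^{k-1}$ values of $h$, with coefficients of magnitude at most $n^{-k/2}/\eta$. So an $(\eps,k+1)$-accurate model has $|\tilde Y_j-Y_j|\le2\eps n^{k/2-1}/\eta$.

For $\eps\le\eta\lambda/8$, take the largest $k\ge1$ with $\eps\le\frac\eta2(\lambda/4)^k$. Then $k+1\le2k\le\log_2(1/\eps)$ and $\tilde Y_j\ge\frac1n(\lambda\sqrt n/4)^k$. By Step~1 in the proof of Theorem~\ref{thm:kyp}, a certified model has $\sum_j\tilde Y_j^2\le\gamma^2$. Thus
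\[
\sqrt n\,\gamma\ge\Big(\frac{\lambda\sqrt n}4\Big)^k\ge\Big(\frac4\lambda\Big)^{k\beta}\ge\Big(\frac{\eta\lambda}{8\eps}\Big)^\beta ,
\]
which is the claimed bound. \hfill$\blacksquare$

\medskip
The remaining proofs need two lemmas.

\begin{lemma}\label{lem:nil}
Suppose all products of $L$ matrices from a bounded family vanish. Then there is $H>0$ with $\|Az\|_H\le\frac12\|z\|_H$ for all $z$ and all $A$ in the family.
\end{lemma}

\noindent\textit{Proof.} Let $\mathcal V_j$ be the common kernel of the products of length $j$, with $\mathcal V_0=\{0\}$. Each $A$ maps $\mathcal V_j$ into $\mathcal V_{j-1}$, and $\mathcal V_L$ is the whole space. So the family is strictly triangular in a common basis. A diagonal rescaling makes all its members as small as desired. \hfill$\blacksquare$

\begin{lemma}\label{lem:sos}
Let $\Delta$ be a polynomial on $\R^r$ with $\Delta(0)=0$ and $\Delta(v)\ge c\|v\|^2$ on $[-1,1]^r$, where $c>0$. For every $\mu>0$ and all large $\ell$, the polynomial $\Delta+\mu\sum_iv_i^{2\ell}$ is SOS.
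\end{lemma}

\noindent\textit{Proof.} We use the following result \cite[Cor.~3.3]{lasserre}: if a polynomial $\psi$ is nonnegative on $[-1,1]^r$ and $\delta>0$, then $\psi+\delta(1+\sum_iv_i^{2k})$ is SOS for all large $k$. Our task is to avoid the constant term.

Since $0$ is an interior minimizer, $\Delta=v'H_0(v)v$ for a symmetric polynomial matrix with $H_0(0)\ge cI$. The matrix $\|v\|^2I-vv'$ is positive semidefinite, and $H_0(v)\ge cI$ on its kernel for every $v$ in the box. By compactness, adding a large multiple of it to $H_0$ gives a polynomial matrix $H$ with $\Delta=v'Hv$ and $H\ge2r\tau I$ on the box, for some $\tau>0$. Approximate $(H-2r\tau I)^{1/2}$ uniformly by a polynomial matrix $J$. We obtain $H=J'J+2r\tau I+E$ with $|E_{ij}|\le\tau$ on the box, and so
\[
\Delta=\|Jv\|^2+\tfrac14\sum_{i,j}\sum_\pm(2\tau\pm E_{ij})(v_i\pm v_j)^2 .
\]
Let $\delta=\min\{\tau,\mu/r^2\}$ and $\Theta=\sum_iv_i^{2\ell-2}$. The quoted result, applied to $2\tau\pm E_{ij}-\delta$, shows that $2\tau\pm E_{ij}+\delta\Theta$ is SOS for large $\ell$. Hence $\Delta+\delta r\Theta\|v\|^2$ is SOS. Finally,
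\[
r\sum_iv_i^{2\ell}-\Theta\|v\|^2=\sum_{i<j}(v_i^2-v_j^2)(v_i^{2\ell-2}-v_j^{2\ell-2})
\]
is SOS, because each term is $(v_i^2-v_j^2)^2$ times a sum of squared monomials. Since $\delta r^2\le\mu$, the lemma follows. \hfill$\blacksquare$

\medskip\noindent\textit{Proof of Proposition~\ref{prop:quartic}.}
After $L$ updates, the window $s$ no longer depends on its initial value. Since monomials are linearly independent, every product of $L$ matrices $A(u)$ vanishes. So after $L$ steps, any initial state $z$ gives the same state as $z=0$, and that state lies in $\phi(\R^{mL})$.

Let $\mathcal I$ be the space of polynomials in $z$ of degree at most two that vanish on $\phi(\R^{mL})$. Let $\chi_0$ list a basis of $\mathcal I$; note that $\chi_0(0)=0$. The update is affine in $z$ and preserves $\phi(\R^{mL})$. Hence $\chi_0(z^+)=\hat A(u)\chi_0(z)$ for a polynomial matrix $\hat A$. By the previous paragraph, every product of $L$ matrices $\hat A(u)$ annihilates $\chi_0(z)$ for all $z$, and therefore vanishes. By Lemma~\ref{lem:nil}, we can choose the basis so that
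\begin{equation}\label{eq:chi}
\|\chi_0(z^+)\|\le\tfrac12\|\chi_0(z)\|\quad\text{for all }z\in\R^N,\ u\in\U.
\end{equation}

Put $\psi(z,u)=[z;u]'\Lambda(u)[z;u]$. With $c$ denoting constants independent of $z$ and $u\in\U$, we claim that
\begin{equation}\label{eq:null}
|\psi(z,u)|\le c\,(\|z\|+\|u\|)\,\|\chi_0(z)\| .
\end{equation}
By \eqref{eq:lmib}, $\psi(\cdot,u)$ lies in $\mathcal I$, with bounded coefficients. This proves \eqref{eq:null} for $\|z\|\ge1$. For $\|z\|\le1$, index the coordinates of $z$ by monomials, and let $s$ consist of the coordinates of degree one. If $\pi$ is a monomial of degree between $1$ and $\ell-1$ and $\pi_1$ has degree one, then $z_{\pi\pi_1}-z_\pi z_{\pi_1}\in\mathcal I$. Induction on the degree gives $\|z-\phi(s)\|\le c\|\chi_0(z)\|$. Also $\|\phi(s)\|\le c\|z\|$. Since $\psi(\phi(s),u)=0$,
\[
\psi(z,u)=[z-\phi(s);0]'\Lambda(u)[z+\phi(s);2u],
\]
and \eqref{eq:null} follows.

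Young's inequality now gives $\psi\le\frac\rho2\|z\|^2+\frac\nu2\|u\|^2+c_1\|\chi_0\|^2$ for some $c_1>0$. Put $\chi=(4c_1/3)^{1/2}\chi_0$. By \eqref{eq:chi}, $\|\chi\|^2$ decreases by at least $c_1\|\chi_0(z)\|^2$ in each step. Adding \eqref{eq:lmia} with $v=u$ completes the proof. \hfill$\blacksquare$

\medskip\noindent\textit{Proof of Theorem~\ref{thm:universal}.}
Rescale the input so that $\bar u=1$. By \eqref{eq:fejer}, fix $L\ge1$ such that $F^{L+1}$ is within $\eps/2$ of $F$ on words of length at most $T$.

\emph{Step 1: dissipative polynomials on a finite horizon.} Consider words $\alpha=u_1\cdots u_k$ with $k\le L+1$. For $\tau>0$, put $F_{(\tau)}(\alpha)=Ku_k$ if all $\|u_j\|\le\tau$. Otherwise put $F_{(\tau)}(\alpha)=F(u_i\cdots u_k)$, where $i$ is the first index with $\|u_i\|>\tau$. This map acts as the static gain $K$ and then starts the plant from rest, so it satisfies \eqref{eq:diss}. For $0<\theta<1$, let
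\[
\hat F(\alpha)=\theta Ku_k+\frac{1-\theta}{\theta}\int_\theta^{2\theta}F_{(\tau)}(\alpha)\,d\tau .
\]
At a given $\alpha$, $F_{(\tau)}$ is continuous for all but finitely many $\tau$. So $\hat F$ is continuous, by dominated convergence. It equals $Ku_k$ near $\alpha=0$. As $\theta\to0$, it converges uniformly to $F$, by uniform continuity and the identity $F(0\alpha)=F(\alpha)$. By concavity, its total supply along $\alpha$ is at least $\theta\kappa\|\alpha\|^2$, where $\|\alpha\|^2=\sum_j\|u_j\|^2$.

On $\U^k$, write $\hat F=Ku_k+\|\alpha\|^2\psi_k$ with $\psi_k$ continuous. Replace $\psi_k$ by a polynomial within $\delta$ of it, and call the result $F_k$. As $w$ is Lipschitz on bounded sets, total supplies change by $O(\delta)\|\alpha\|^2$. Choose $\theta$ small and then $\delta$ small. Each $F_k$ is then within $\eps/2$ of $F$ on $\U^k$, and the polynomials
\[
\textstyle E_k(u_1\cdots u_k)=\sum_{j\le k}w(F_j(u_1\cdots u_j),u_j)
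\]
satisfy $E_k(\alpha)\ge\frac12\theta\kappa\|\alpha\|^2$ there.

\emph{Step 2: a time-invariant model.} Define
\begin{align*}
G(s,u)&=\textstyle\frac1{L+1}\sum_{k=0}^LF_{k+1}(s_k\cdots s_1u),\\
W_0(s)&=\textstyle\frac1{L+1}\sum_{k=1}^LE_k(s_k\cdots s_1).
\end{align*}
Both polynomials vanish at the origin. Started from $s=0$, the output $G$ is within $\eps/2$ of $F^{L+1}$, so it is $(\eps,T)$-accurate. With $E_0=0$, concavity gives
\begin{align*}
w(G,u)&\ge\textstyle\frac1{L+1}\sum_{k=0}^L\big[E_{k+1}(s_k\cdots s_1u)-E_k(s_k\cdots s_1)\big]\\
&=W_0(\sigma(s,u))-W_0(s)+\tfrac1{L+1}E_{L+1}(s_L\cdots s_1u).
\end{align*}
Put $\nu=\theta\kappa/(8(L+1))$. Then the polynomial
\[
\Delta=w(G,u)+W_0(s)-W_0(\sigma(s,u))-3\nu\|u\|^2
\]
vanishes at the origin and is at least $\nu(\|s\|^2+\|u\|^2)$ on $\U^{L+1}$.

\emph{Step 3: an SOS identity.} Put $\mu=\nu/(L+1)$, and $\pi(a)=\sum_{i=1}^ma_i^{2\ell}$ for $a\in\R^m$. By Lemma~\ref{lem:sos}, choose $\ell$ larger than the degrees of $G$, $W_0$ and $\Delta$ such that
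\[
\textstyle\Gamma(s,u)=\Delta+\mu\big(\pi(u)+\sum_{j=1}^L\pi(s_j)\big)
\]
is SOS. Let $W(s)=W_0(s)+\mu\sum_j(L+1-j)\pi(s_j)$. The added sum drops by $\mu(\sum_j\pi(s_j)-L\pi(u))$ under $\sigma$. We therefore have the polynomial identity
\begin{multline}\label{eq:sos}
w(G,u)+W(s)-W(\sigma(s,u))-2\nu\|u\|^2\\
=\Gamma(s,u)+\nu\big(\|u\|^2-\pi(u)\big).
\end{multline}
At $u=0$ it shows that $W(s)-W(\sigma(s,0))$ is SOS, since $Q\le0$. After $L$ such updates the window is zero, so $W$ is SOS. Also, $W$ has degree $2\ell$ and vanishes at $0$. Hence $W=\phi'P_0\phi$ for some $P_0\ge0$.

\emph{Step 4: the matrix inequality.} A polynomial in $(s,u)$ of degree at most $\ell$ that vanishes at the origin is a linear form in $[\phi(s);u]$, with coefficients polynomial in $u$. Applied to $G$, this gives $G=C(u)\phi(s)+D(u)u$. It also applies to the polynomials whose squares sum to $\Gamma$. Moreover, $\|u\|^2-\pi(u)=u'\operatorname{diag}(1-u_i^{2\ell-2})u$, where the $u_i$ are the coordinates of $u$. So the right side of \eqref{eq:sos} equals $[\phi;u]'\Omega(u)[\phi;u]$ for a polynomial matrix $\Omega$ that is positive semidefinite on $\U$.

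Let $\Omega_0(u)$ be the matrix of the following quadratic form in $(z,v)$:
\[
w(Cz+Dv,v)+\|z\|_{P_0}^2-\|Az+Bv\|_{P_0}^2-2\nu\|v\|^2 .
\]
By \eqref{eq:sos}, $\Lambda=\Omega-\Omega_0$ satisfies \eqref{eq:lmib}. Since $\Omega_0+\Lambda\ge0$ on $\U$, inequality \eqref{eq:lmia} holds with $(P_0,0,2\nu)$ in place of $(P,\rho,\nu)$. Finally, products of $L$ matrices $A(u)$ vanish, as shown in the proof of Proposition~\ref{prop:quartic}. Lemma~\ref{lem:nil} then gives $H>0$ with
\[
\|Az+Bv\|_H^2-\|z\|_H^2\le-\tfrac12\|z\|_H^2+2\|Bv\|_H^2 .
\]
Scale $H$ so that $2B(u)'HB(u)\le\nu I$ on $\U$. Then \eqref{eq:lmia} holds with $P=P_0+H>0$ and with $\rho$ equal to half the least eigenvalue of $H$. \hfill$\blacksquare$

\end{document}
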